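# Nonparametric Estimation of Multi-View Latent Variable Models up to Kruskal's Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel spectral methods learn a mixture of $k$ nonparametric distributions from three views, provided that all $k$ components are linearly independent. Identifiability needs less: it suffices that every $r$ components be independent, where $3r\ge 2k+2$. We give a polynomial-time kernel algorithm for this range, with no genericity or incoherence assumption. A scaling iteration on the commutators of the tensor slices lifts the components to linearly independent vectors. The sample complexity is dimension-free, and it is polynomial whenever $r\ge(2/3+\alpha)k$ for a fixed $\alpha>0$. The constant $2/3$ cannot be lowered. For $r<k$, the error of the estimated embeddings has the optimal dependence on the sample size and the condition number.

## 1 Introduction

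In a multi-view model, several observations are independent given a hidden label. Song et al. (2014) showed how to recover the weights and kernel embeddings of the $k$ components from three identically distributed views. Let $\rho$ bound the kernel, and let $\sigma_k$ be the $k$-th eigenvalue of the two-view covariance operator. Their theorem gives error of order $(\rho/\sigma_k)^{3/2}m^{-1/2}$ from $m\gtrsim k^2(\rho/\sigma_k)^3$ samples, and their method remains in use (Saha et al., 2026). However, one linear relation among the components makes $\sigma_k$ vanish, and one approximate relation makes the bound useless. Song et al. observe that such models can still be identifiable, and set them aside as intractable in general.

In this paper, we replace $\sigma_k$ by a restricted eigenvalue $\sigma_{[r]}\ge\sigma_k$, which involves only $r$ components at a time. We allow every $r$ in Kruskal's range $3r\ge2k+2$, and estimate the embeddings with error of order $(\rho/\sigma_{[r]})^{3/2}m^{-1/2}$. The algorithm finds the linear functions of the hidden embedding whose product with one random linear function is again linear. On these functions, third moments determine certain fourth moments, and those restore linear independence.

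Identifiability in this range goes back to Kruskal (1977) and Allman et al. (2009); see also Vandermeulen and Saitenmacher (2022). Bhaskara et al. (2014a) proved a robust version, with polynomial sample complexity but running time exponential in $k$. An efficient algorithm was posed as an open problem by Bhaskara et al. (2014b). The algorithms of Domanov and De Lathauwer (2014) and Chen and Rademacher (2022) take time exponential in the rank deficiency. Polynomial-time algorithms are known for exact generic tensors (Koiran, 2025; Kothari et al., 2025) and for random components (Ma et al., 2016). We know of no earlier guarantee, polynomial in both time and samples, that assumes only a restricted eigenvalue bound and allows a rank deficiency proportional to $k$.

Several ingredients are borrowed. Commutators of slices come from Strassen (1983), and Koiran (2025) uses their images for decomposition. Our iteration is a regularized form of operator scaling (Gurvits, 2004; Helton et al., 2007), which Franks et al. (2023) use to find shrunk subspaces. Step 4 is the method of De Lathauwer (2006), followed by Jennrich's diagonalization. Lemma 5 is a quantitative form of a dimension bound for products of codes (see Mirandola and Zémor, 2015). Our contribution is to show that Kruskal's condition forces the iteration to find the right subspace stably, and that this subspace suffices for recovery.

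## 2 Notation

Let $\mathcal F$ be a separable reproducing kernel Hilbert space with measurable feature map $\phi$, and let $\rho=\sup_x\|\phi(x)\|^2<\infty$. Tensors are viewed as multilinear forms and carry the Hilbert–Schmidt norm. Linear maps carry the operator norm, and $\sigma_j(\cdot)$ is the $j$-th largest singular value. We write $1_S$ for the indicator of $S\subseteq[k]$, and $1_h=1_{\{h\}}$. Running times count arithmetic operations, kernel evaluations, Gaussian draws and eigendecompositions.

## 3 Multi-View Latent Variable Models

### 3.1 Factorized Kernel Embedding

The hidden variable $H\in[k]$ has probabilities $\pi_h$. Given $H=h$, the views $X_1,X_2,X_3$ are independent with a common distribution, whose embedding is $\mu_h=\mathbb E[\phi(X_1)\mid H=h]$. The embeddings of two and three views are then
$$\mathcal C=\sum_h\pi_h\,\mu_h\otimes\mu_h,\qquad \mathcal T=\sum_h\pi_h\,\mu_h^{\otimes3}.$$

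### 3.2 Identifiability of Parameters

For $r\le k$, let $\sigma_{[r]}$ be the largest number such that
$$\Big\|\sum_h\xi_h\sqrt{\pi_h}\,\mu_h\Big\|^2\ge\sigma_{[r]}\|\xi\|^2\quad\text{for all }\xi\in\mathbb R^k\text{ with at most }r\text{ nonzero entries}.\tag{1}$$
Then $\sigma_{[r]}\ge\sigma_{[k]}=\sigma_k(\mathcal C)$. Moreover, $\sigma_{[r]}>0$ exactly when every $r$ weighted embeddings are linearly independent.

**Example 1.** Let $k$ be a large multiple of ten, and use the delta kernel on $0.8k$ letters with uniform weights. Take any $k$ distributions with all masses at least $1/(2k)$. Add to each an independent Gaussian vector of scale $k^{-2}$ in the sum-zero hyperplane. Here $\sigma_k(\mathcal C)=0$. For $r=0.7k$, a component lies within $2^{-20}k^{-2}$ of the span of $r-1$ specified others with probability at most $2^{-2k}$. By a union bound, with high probability we obtain a valid model with $\sigma_{[r]}\ge2^{-40}k^{-6}$.

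## 4 Kernel Algorithm

The algorithm is given $k$ and a number $0<\sigma\le\sigma_{[r]}$. Put $\kappa=2\rho/\sigma$.

In this section and Appendix A, we replace $\phi(x)$ by $(\phi(x)/\sqrt\rho,\,1)/\sqrt2\in\mathcal F\oplus\mathbb R$ and keep the same notation. Then $\|\mu_h\|\le1$ and $\sigma_{[r]}\ge1/\kappa$. The vector $f_0=(0,\sqrt2)$ satisfies $\langle f_0,\mu_h\rangle=1$, so $\mathcal C=\mathcal T(\cdot,\cdot,f_0)$. Undoing this normalization multiplies embedding errors by at most $\sqrt{2\rho}$.

### 4.1 Population Case

We first describe the steps with exact moments. The nondegeneracy claims made here are proved in Appendix A.

**Step 1.** Keep the $n$ eigenvalues of $\mathcal C$ that are at least $1/(2\kappa)$, and put $w=k-n$. Form the corresponding whitening map $W$, with $W^\top\mathcal CW=I_n$. Let $x_h=W^\top\mu_h$. The slices of the whitened tensor are
$$A_e=\sum_h\pi_h\langle e,x_h\rangle\,x_hx_h^\top,\qquad e\in\mathbb R^n.$$

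Let $L^2$ be the space of functions on $[k]$ with inner product $\sum_h\pi_hf(h)f'(h)$. We identify $a\in\mathbb R^n$ with the function $a(h)=\langle a,x_h\rangle$. This is an isometry onto a subspace $V\subseteq L^2$. Let $P$ be the projector onto $V$, and let $U=V^\perp$, which has dimension $w$. With pointwise products,
$$A_ea=P(ea),\qquad P1_h=\pi_hx_h.$$

**Step 2.** Draw a standard Gaussian $g\in V$. We seek the projector $\Pi$ onto
$$V_g=\{a\in V:ga\in V\}=(U+gU)^\perp.$$
Define $B_e:U\to V$ by $B_eu=P(eu)$, so that $V_g=\ker B_g^\top$. Multiplications by $g$ and by $e$ commute on $L^2$. Hence the observable commutators satisfy
$$K_e:=A_gA_e-A_eA_g=B_eB_g^\top-B_gB_e^\top.\tag{2}$$
Let $\Phi(X)=\sum_eK_eXK_e^\top$. All sums over $e$ run through the standard basis of $\mathbb R^n$. For a small $\theta>0$, iterate
$$X_0=0,\qquad X_{j+1}=(\theta I+\Phi(X_j))^{-1}.\tag{3}$$
Estimate $\Pi$ by the projector onto the $n-w$ leading eigenvectors of $X_N$. The values of $\theta$ and $N$ are given below.

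**Step 3.** Define $\Gamma:L^2\to\mathbb R^{2n}$ by $\Gamma f=(Pf,P(gf))$. This map is injective. Since $A_ga=ga$ for $a\in V_g$, we can compute the bilinear map
$$\zeta(a,b):=(A_b\Pi a,\;A_bA_g\Pi a)=\Gamma\big((\Pi a)\,b\big).\tag{4}$$
Regard $\zeta$ as a $2n\times n^2$ matrix, and let the rows of $E$ be its $k$ leading left singular vectors. The unknown vectors $z_h=E\Gamma1_h$ form a basis of $\mathbb R^k$.

**Step 4.** For a symmetric form $Q$ on $\mathbb R^k$, define the four-linear form
$$\mathcal L(Q)(a,b,a',b')=Q\big(E\zeta(a,b),E\zeta(a',b')\big)-Q\big(E\zeta(a,b'),E\zeta(a',b)\big).$$
Project two independent standard Gaussian symmetric matrices onto the span of the $k$ least right singular vectors of $\mathcal L$. Call the results $Q,Q'$. The unit eigenvectors of $Q^{-1}Q'$ are $\pm z_h/\|z_h\|$. Apply $E^\top$ to each, and keep the first $n$ coordinates. This gives vectors $v_h$ with
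$$x_h=c_hv_h,\qquad c_h=\pm\|z_h\|/\pi_h.$$

**Step 5.** Let $D_h$ be the matrix of least Frobenius norm with $v_j^\top D_hv_j=\delta_{hj}$ for all $j$. Since $\sum_j\pi_jx_jx_j^\top=I$, we have $\operatorname{tr}D_h=\pi_hc_h^2$. Contracting the first two modes of $\mathcal T$ gives
$$\mu_h=\frac{\mathcal T(WD_hW^\top,\cdot)}{\operatorname{tr}D_h},\qquad \pi_h=\frac{\operatorname{tr}D_h}{\langle\mu_h,WD_hW^\top\mu_h\rangle}.\tag{5}$$

### 4.2 Finite Sample Case

Given $m$ independent triples, let $\widehat{\mathcal T}$ be the average of $\phi(x_1^i)\otimes\phi(x_2^i)\otimes\phi(x_3^i)$ over the sample and the six orderings of the views. Put $\widehat{\mathcal C}=\widehat{\mathcal T}(\cdot,\cdot,f_0)$. For a confidence parameter $\delta$ and a sufficiently large absolute constant $C_0$, set
$$\epsilon=3\sqrt{\log(2/\delta)/m},\qquad\theta=\kappa^{C_0}\epsilon,\qquad N=\lceil28k\log(1/\epsilon)\rceil.$$

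**Steps 1–5.** Run these steps on the empirical moments $\lceil6\log(2/\delta)\rceil$ times, with independent Gaussian draws. A run that meets an undefined operation returns zeros. Measure the distance between two outputs by
$$\min_\eta\max_h\big(|\pi_h-\pi'_{\eta(h)}|+\|\mu_h-\mu'_{\eta(h)}\|\big),$$
where $\eta$ ranges over permutations. This is a bottleneck matching problem. Keep the output $(\tilde\pi,\tilde\mu)$ that is the center of the smallest ball containing more than half of the outputs.

**Step 6.** Take one Gauss–Newton step. The derivative of $\mathcal T$ with respect to the parameters is
$$\mathcal D(p,\nu)=\sum_h\Big[p_h\mu_h^{\otimes3}+\pi_h\big(\nu_h\otimes\mu_h\otimes\mu_h+\mu_h\otimes\nu_h\otimes\mu_h+\mu_h\otimes\mu_h\otimes\nu_h\big)\Big].$$
Let $\widetilde{\mathcal T}$ and $\widetilde{\mathcal D}$ be the tensor and derivative at $(\tilde\pi,\tilde\mu)$. Minimize $\|\widehat{\mathcal T}-\widetilde{\mathcal T}-\widetilde{\mathcal D}(p,\nu)\|$ subject to $\langle f_0,\tilde\mu_h+\nu_h\rangle=1$ for all $h$. Return $\hat\pi=\tilde\pi+p$ and $\hat\mu=\tilde\mu+\nu$.

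All computations take place in the span of $f_0$ and the $3m$ sample features. In Step 6, projecting each $\nu_h$ onto this span preserves the constraints and cannot increase the residual. Factoring the Gram matrix provides coordinates, so the algorithm runs in time $\operatorname{poly}(m,k,\log(1/\delta))$.

## 5 Sample Complexity

The results of this section refer to the original kernel.

**Theorem 1 (Sample Bounds).** *There is an absolute constant $C_1$ with the following property. Suppose that $r\le k$, $3r\ge2k+2$ and $\sigma_{[r]}\ge\sigma>0$. Let $\delta\in(0,1)$, and put*
$$\kappa=\frac{2\rho}{\sigma},\qquad\beta=\frac{r}{3r-2k-1},\qquad\epsilon=3\sqrt{\frac{\log(2/\delta)}m}.$$
*If $m\ge\kappa^{C_1\beta}\log(2/\delta)$, then with probability at least $1-\delta$ there is a permutation $\eta$ such that, for every $h\in[k]$,*
$$\|\hat\mu_{\eta(h)}-\mu_h\|\le60\sqrt\rho\,\kappa^{3/2}\epsilon,\qquad|\hat\pi_{\eta(h)}-\pi_h|\le128\,\pi_h^{3/2}\kappa^2\epsilon.$$

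**Theorem 2 (Lower Bounds).** *Let $2\le r<k$. There is $c=c(k)>0$ such that the following holds for all $0<\sigma\le c$ and all $m$. For every estimator, there is a model with the delta kernel on $r$ letters and $\sigma_{[r]}\ge\sigma$ under which, with probability at least $1/4$,*
$$\min_\eta\max_h\|\hat\mu_{\eta(h)}-\mu_h\|\ge c\min\{1,\sigma^{-3/2}m^{-1/2}\}.$$
*If $3r\le2k+1$, the right side can be replaced by $c$.*

The proofs are in Appendices A and B. The last assertion is the classical obstruction for binomial mixtures (Teicher, 1963).

**Remarks:** If $r\ge(2/3+\alpha)k$ in Theorem 1, then $\beta\le1/\alpha$. Time and sample size are then polynomial, even if nearly a third of the $k$ leading eigenvalues of $\mathcal C$ vanish. By Theorem 2, the range of $r$ is optimal, and so is the exponent $3/2$ for the embeddings when $r<k$. When $r=k$, the proof improves both error bounds by a factor of order $\sqrt\kappa$. Proposition 3 below also covers small $r$, provided that the rank deficiency is at most $(r-2)/2$.

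The result has three limitations.

- At the very edge of Kruskal's range, $\beta$ is of order $k$ and our sample requirement is exponential. Moments accurate to $O(k\log\kappa)$ digits still give a polynomial-time decomposition there, but we do not obtain polynomial time and polynomial samples together.
- We have not optimized $C_1$. For $r=k$, the sample requirement of Song et al. is smaller.
- Like their theorem, ours concerns identically distributed views.

# Appendix

## A Proof of Theorem 1

We use the normalization of Section 4. Most of the work goes into the following statement.

**Proposition 3 (Initial estimate).** *Let $w_0\ge0$ and $2w_0+2\le r\le k$, and put $\beta=r/(r-2w_0-1)$. Suppose that $\sigma_{[r]}\ge1/\kappa$ and $\sigma_{k-w_0}(\mathcal C)\ge1/\kappa$. Suppose also that $\|\widehat{\mathcal T}-\mathcal T\|\le\epsilon\le\kappa^{-C_2\beta}$, for a sufficiently large absolute constant $C_2$. Then, with probability at least $0.8$ over the Gaussian draws, one run of Steps 1–5 is within distance $\kappa^{O(\beta)}\epsilon$ of $(\pi,\mu)$.*

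We assume these hypotheses in Sections A.1–A.5. Since $\operatorname{tr}\mathcal C\le1$, they imply $\kappa\ge r\ge2$ and $\kappa\ge k-w_0\ge k/2$. By (1), $\pi_h\ge1/\kappa$. Thus
$$\|f\|\le\|f\|_\infty\le\sqrt\kappa\,\|f\|\qquad(f\in L^2).$$

### A.1 Recap of Perturbation Bounds

The symbol $\Lambda$ denotes a quantity of size $\kappa^{O(\beta)}$, whose implied constant is absolute and independent of $C_2$. It may increase between occurrences, a bounded number of times. We write $\widehat M\approx M$ for $\|\widehat M-M\|\le\Lambda\epsilon$. The constant $C_2$ is chosen last, so that every $\Lambda\epsilon$ below is small. The matrices in Steps 2–4 have dimensions polynomial in $k$, so the choice of matrix norm does not affect this notation.

We use two standard facts (Stewart and Sun, 1990).

**(P1)** Suppose that $M$ has rank $j$, $\sigma_j(M)\ge1/\Lambda$ and $\widehat M\approx M$. Then the projectors onto their $j$ leading left singular vectors differ by at most $\Lambda\epsilon$, and likewise on the right. If $M$ has full row rank, then $\widehat M^\dagger\approx M^\dagger$.

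**(P2)** Suppose that $M=Y\operatorname{diag}(d)Y^{-1}$ with $Y,d$ real, $\|Y\|,\|Y^{-1}\|\le\Lambda$, and $|d_i-d_j|\ge1/\Lambda$ for $i\ne j$. Then any real $\widehat M\approx M$ has simple real eigenvalues. Up to order and signs, its unit eigenvectors are within $\Lambda\epsilon$ of those of $M$. This follows from Gershgorin's theorem and the eigenvector equation for $Y^{-1}\widehat MY$.

We also use Auerbach bases. A $j$-dimensional space of functions on a finite set has a set $J$ of $j$ points and a basis $(u_i)_{i\in J}$ such that $u_i=1_i$ on $J$ and $\|u_i\|_\infty\le1$. To obtain them, choose $J$ to maximize the absolute evaluation determinant and apply Cramer's rule.

### A.2 Analysis of Whitening

We have $\|\widehat{\mathcal C}-\mathcal C\|\le2\epsilon\le1/(4\kappa)$, so Weyl's inequality gives $0\le w\le w_0$. Put
$$\Delta=r-2w-1\ge1,\qquad\text{so that}\quad r/\Delta\le\beta.$$

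The empirical whitening map satisfies $\|\widehat W\|^2\le2\kappa$ and $\|\widehat W^\top\mathcal C\widehat W-I\|\le4\kappa\epsilon$. Following Song et al., define
$$W=\widehat W(\widehat W^\top\mathcal C\widehat W)^{-1/2}.$$
Then $W^\top\mathcal CW=I$ and $\|\widehat W-W\|\le\kappa^{O(1)}\epsilon$. From now on, $V,U,A_e,K_e,\Pi,\zeta$ are built from this $W$. Identities (2), (4) and (5) still hold, since they use only $W^\top\mathcal CW=I$. Moreover, $\|\widehat A_e-A_e\|\le\kappa^{O(1)}\epsilon\|e\|$.

**Lemma 4 (Interpolation).** *Let $|S|\le r$. Every $f\in L^2$ agrees on $S$ with some $a\in V$ satisfying $\|a\|\le2\sqrt\kappa\,\|f1_S\|$. Every $u\in U$ satisfies $\|u\|\le3\sqrt\kappa\,\|u1_{S^c}\|$.*

*Proof.* Let $P_0$ project onto the range of $W$. Then $\|(I-P_0)\mathcal C(I-P_0)\|\le3/(4\kappa)$. Together with (1), this gives
$$\Big\|P_0\sum_{h\in S}\xi_h\sqrt{\pi_h}\mu_h\Big\|^2\ge\frac{\|\xi\|^2}{4\kappa}.$$
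Hence some $F$ in the range of $W$ has $\langle F,\mu_h\rangle=f(h)$ on $S$ and $\|F\|\le2\sqrt\kappa\|f1_S\|$. Take $a(h)=\langle F,\mu_h\rangle$.

For the second claim, apply this with $f=u$. Since $\langle a,u\rangle=0$,
$$\|u1_S\|^2=-\langle a,u1_{S^c}\rangle\le2\sqrt\kappa\,\|u1_S\|\,\|u1_{S^c}\|.$$
Therefore $\|u\|^2\le(1+4\kappa)\|u1_{S^c}\|^2$. ∎

### A.3 Expansion Bounds

Put $\gamma=(36k\kappa^3)^{-1/2}$.

**Lemma 5 (Expansion).** *For every subspace $U'\subseteq U$ of dimension $j\ge1$, there is a set $R$ of $r+j-1$ points such that every $f$ supported on $R$ satisfies*
$$\max_{u\in U',\,\|u\|=1}\|P(uf)\|\ge\gamma\|f\|.$$

*Proof.* Take an Auerbach basis $(u_i)_{i\in J}$ of $U'$, and fix $i_0\in J$. Then $\|u_{i_0}\|\ge\kappa^{-1/2}$. Apply Lemma 4 to the $r$ points where $|u_{i_0}|$ is largest. It shows that $|u_{i_0}|\ge1/(3\kappa)$ at each of them. At most one lies in $J$, so we can choose a set $S$ of $r-1$ such points outside $J$. Let $R=S\cup J$.

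For each $h\in R$, we choose $a\in V$ by Lemma 4 and a basis vector $u$, as follows.

- If $h\in J$, take $u=u_h$, and let $a=1_h$ on $S\cup\{h\}$.
- If $h\in S$, take $u=u_{i_0}$, and let $a=1_h/u_{i_0}(h)$ on $S\cup\{i_0\}$.

In both cases $ua=1_h$ on $R$, $\|u\|\le1$ and $\|a\|\le6\kappa^{3/2}\sqrt{\pi_h}$. Thus $\pi_hf(h)=\langle a,P(uf)\rangle$, and
$$\pi_hf(h)^2\le36\kappa^3\|P(uf)\|^2.$$
Sum over $h\in R$. ∎

**Lemma 6 (Random direction).** *With probability at least $0.98$, we have $\|g\|\le10\sqrt k$ and:*

*(a) $\|B_gu\|\ge\|u\|/\Lambda$ for all $u\in U$;*

*(b) for all $i\ne j$, there are $a,a'\in V_g$ and $b,b'\in V$, of norm at most $\Lambda$, with*
$$ab=1_i,\qquad a'b'=1_j,\qquad ab'=a'b=0.$$

*Proof.* The norm bound fails with probability at most $0.01$ by Markov's inequality. When it holds, $\|g\|_\infty\le10\sqrt{k\kappa}$. The remaining claims are trivial if $w=0$, so assume $w\ge1$.

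For $i\ne j$, let $d_{ij}(u)$ be the distance from $gu$ to $U+\operatorname{span}(1_i,1_j)$. Fix $u\in U$ with $\|u\|\ge1$, and take $R$ from Lemma 5 for its span. The functions in $V$ supported on $R\setminus\{i,j\}$ contain a subspace of dimension $r-2-w=w-1+\Delta$. This subspace is orthogonal to $U$, $1_i$ and $1_j$. For $f$ in it, the Gaussian variable $\langle gu,f\rangle=\langle g,P(uf)\rangle$ has variance at least $\gamma^2\|f\|^2$. Bounding the Gaussian density gives, for $0<\tau<1$,
$$\Pr\{d_{ij}(u)\le2\tau\}\le(2\tau/\gamma)^{w-1+\Delta}.$$

In orthonormal coordinates on $U$, consider the $w$ faces of $[-1,1]^w$ on which one coordinate equals $1$. Every $u$ is a multiple of a point on these faces. They have a net of radius $\tau/(10\sqrt{k\kappa})$ with at most $w(20k\sqrt\kappa/\tau)^{w-1}$ points. The probability that $d_{ij}\le2\tau$ for some pair and some net point is at most
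$$k^2w\,(20k\sqrt\kappa/\tau)^{w-1}(2\tau/\gamma)^{w-1+\Delta}\le\kappa^{O(r)}\tau^\Delta.$$
This is at most $0.01$ for some $\tau=\kappa^{-O(r/\Delta)}$. Outside the two exceptional events, $d_{ij}\ge\tau$ on all the faces. Hence
$$d_{ij}(u)\ge\|u\|/\Lambda\qquad(u\in U,\ i\ne j).\tag{6}$$
Since $\|B_gu\|\ge d_{ij}(u)$, this proves (a).

For (b), let $O=[k]\setminus\{i,j\}$ and $y=u_0+gu_1$ with $u_0,u_1\in U$. By (6), $\|u_1\|\le\Lambda\|y1_O\|$. By Lemma 4, $\|u_0\|\le3\sqrt\kappa\|u_01_O\|\le\Lambda\|y1_O\|$. Thus $\|y\|\le\Lambda\|y1_O\|$ on $U+gU$.

Take an Auerbach basis of the restriction of $U+gU$ to $O$. It gives a set $S\subseteq O$ with $|S|\le2w$, and a basis $(y_l)_{l\in S}$ of $U+gU$ with $y_l=1_l$ on $S$ and $\|y_l\|\le\Lambda$. The function
$$a=1_i-\sum_{l\in S}\frac{\pi_i\,y_l(i)}{\pi_l}\,1_l$$
is orthogonal to every $y_l$. So $a\in V_g$ and $\|a\|\le\Lambda$. Define $a'$ in the same way with $j$ in place of $i$.

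Since $|S|+2\le r$, Lemma 4 provides $b,b'\in V$ equal to $1_i,1_j$, respectively, on $S\cup\{i,j\}$. These four functions have the required products. ∎

From here on, fix $g$ satisfying Lemma 6.

### A.4 Analysis of the Scaling Iteration

If $w=0$, then $\widehat\Pi=\Pi=I$. Assume $w\ge1$ in this section, and write $B=B_g$. By Lemma 6(a), $\dim V_g=n-w$. For operators $Z$ on $U$ and $Y$ on $V_g$, define the adjoint pair of maps
$$\Psi(Z)=\sum_e\Pi B_eZB_e^\top\Pi,\qquad\Psi^*(Y)=\sum_eB_e^\top YB_e.$$
Operators on $V_g$ are extended by zero where needed. Since $\Pi B=0$, equation (2) gives
$$\Pi\Phi(X)\Pi=\Psi(B^\top XB),\qquad\Phi(Y)=B\,\Psi^*(Y)B^\top.\tag{7}$$

**Lemma 7 (Scaling certificate).** *There is $Z_*\succ0$ on $U$ such that $\|Z_*\|\le\Lambda$, $\|Z_*^{-1}\|\le k\kappa$, and*
$$\Psi^*\big((I+\Psi(Z_*))^{-1}\big)=\Big(1+\frac1{2k}\Big)Z_*^{-1}.\tag{8}$$

*Proof.* Let $Z\succ0$ have eigenvalues $t_1\ge\dots\ge t_w$, and let $U'$ be spanned by its $j$ leading eigenvectors. For $a\in V_g$ and unit $u\in U'$,
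$$\langle a,\Psi(Z)a\rangle\ge t_j\sum_e\langle a,eu\rangle^2=t_j\|P(ua)\|^2.$$
The space $V_g$ has codimension $2w$ in $L^2$. Its elements supported on the set $R$ of Lemma 5 therefore form a space of dimension at least $r+j-1-2w=j+\Delta$. By the min–max principle,
$$\sigma_{j+\Delta}(\Psi(Z))\ge\gamma^2t_j\qquad(1\le j\le w).\tag{9}$$

Consider
$$F(Z)=\log\det(I+\Psi(Z))-\Big(1+\frac1{2k}\Big)\log\det Z.$$
By (9), the first $\Delta$ eigenvalues of $\Psi(Z)$ are also at least $\gamma^2t_1$. Hence
$$F(Z)\ge(w+\Delta)\log\gamma^2+\Big(\Delta-\frac w{2k}\Big)\log t_1+\frac1{2k}\sum_j\log\frac{t_1}{t_j}.\tag{10}$$
We also have $F(Z)\ge-(1+\frac1{2k})\,w\log t_1$. On a sublevel set, these inequalities bound $t_1$ above and below, and then bound $t_1/t_w$. So $F$ has a minimizer $Z_*\succ0$, and (8) is its stationarity condition.

Since $\|B_e\|\le\sqrt\kappa$, equation (8) gives $\|Z_*^{-1}\|\le\|\Psi^*(I)\|\le k\kappa$. Also $\operatorname{tr}\Psi(I)\le k^2\kappa$, so
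$$F(Z_*)\le F\big(I/(k^2\kappa)\big)\le1+2w\log(k^2\kappa).$$
As $\Delta-w/(2k)\ge\Delta/2$, inequality (10) now yields $\log\|Z_*\|\le O(r/\Delta)\log\kappa$. ∎

**Lemma 8 (Subspace recovery).** *Step 2 returns $\widehat\Pi\approx\Pi$.*

*Proof.* We first show that noise changes each iteration by a small multiplicative factor. Let $\epsilon_K^2=\sum_e\|\widehat K_e-K_e\|^2$. Then $\epsilon_K\le\kappa^{O(1)}\epsilon$, with an exponent independent of $\beta$. Choose $C_0$ so that
$$\theta\ge40k\epsilon_K,\qquad\theta\ge10k\kappa\epsilon.$$

Let $0\preceq X\preceq I/\theta$. The square root of $v^\top(\theta I+\Phi(X))v$ is the norm of the vector $\big(\sqrt\theta\,v,(X^{1/2}K_e^\top v)_e\big)$. This norm is at least $\sqrt\theta\|v\|$. Replacing $K_e$ by $\widehat K_e$ changes it by at most $\epsilon_K\|v\|/\sqrt\theta$. Therefore
$$q^{-1}(\theta I+\Phi(X))\preceq\theta I+\widehat\Phi(X)\preceq q\,(\theta I+\Phi(X)),\tag{11}$$
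where $q=(1-\frac1{40k})^{-2}$ and $q^2\le1+\frac1{4k}$. All empirical iterates $X_j$ satisfy $0\preceq X_j\preceq I/\theta$.

Next we prove contraction over two iterations. Suppose that $B^\top X_jB\preceq\lambda Z_*$ with $\lambda\ge\theta$. By (7) and (11), the compression of $X_{j+1}^{-1}$ to $V_g$ satisfies
$$\Pi X_{j+1}^{-1}\Pi\preceq q\lambda\,(I+\Psi(Z_*)).\tag{12}$$
A positive definite matrix dominates the inverse of any compression of its inverse, extended by zero. Thus
$$X_{j+1}\succeq(q\lambda)^{-1}(I+\Psi(Z_*))^{-1},$$
with the right side supported on $V_g$. Applying (11), (7) and (8), we get
$$X_{j+2}^{-1}\succeq\frac{1+1/(2k)}{q^2\lambda}\,BZ_*^{-1}B^\top.$$
For $X,Z\succ0$, the inequalities $X^{-1}\succeq BZ^{-1}B^\top$ and $B^\top XB\preceq Z$ are equivalent: both say that $\|X^{1/2}BZ^{-1/2}\|\le1$. Hence
$$B^\top X_{j+2}B\preceq\Big(1-\frac1{6k}\Big)\lambda Z_*.$$

For $j=0,1$, we may take $\lambda=\theta/\epsilon^2$, because
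$$\|B\|^2\|Z_*^{-1}\|/\theta\le100k^2\kappa^2/\theta\le\theta/\epsilon^2.$$
Our choice of $N$ therefore ensures $B^\top X_jB\preceq\theta Z_*$ for both $j=N-1$ and $j=N$.

The bound for $N-1$ and (12) give $\|\Pi X_N^{-1}\Pi\|\le\Lambda\theta$. The bound for $N$ gives $X_N^{-1}\succeq\theta^{-1}BZ_*^{-1}B^\top$. By Lemmas 6(a) and 7, the $w$ largest eigenvalues of $X_N^{-1}$ are then at least $1/(\Lambda\theta)$. Thus $I-\widehat\Pi\preceq\Lambda\theta X_N^{-1}$, and
$$\|(I-\widehat\Pi)\Pi\|^2\le\Lambda\theta\,\|\Pi X_N^{-1}\Pi\|\le\Lambda^2\theta^2.$$
The two projectors have equal rank, so $\|\widehat\Pi-\Pi\|=\|(I-\widehat\Pi)\Pi\|\le\Lambda\epsilon$. ∎

### A.5 Analysis of the Lifted Tensor

*Proof of Proposition 3.* Write $f=a+u$ with $a\in V$ and $u\in U$. Then $\|a\|\le\|\Gamma f\|$ and $\|B_gu\|\le\|\Gamma f\|+\|g\|_\infty\|a\|$. Lemma 6(a) gives
$$\|f\|/\Lambda\le\|\Gamma f\|\le\Lambda\|f\|.$$

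By (4), the matrix $\zeta$ is the composition of $\Gamma$ with the map $a\otimes b\mapsto(\Pi a)b$. The latter has norm at most $\Lambda$. By Lemma 6(b), it also has a right inverse of norm at most $\Lambda$. So $\zeta$ has range $\Gamma(L^2)$, rank $k$, and $\sigma_k(\zeta)\ge1/\Lambda$. Lemma 8 gives $\hat\zeta\approx\zeta$.

Let $E$ be the matrix computed from $\hat\zeta$. Use this same $E$ to define $z_h$ and $\mathcal L$. By (P1), $E^\top E\Gamma\approx\Gamma$. Hence the matrix $M=(z_1,\dots,z_k)$ satisfies $\|M\|,\|M^{-1}\|\le\Lambda$.

We now identify the kernel of $\mathcal L$. Since
$$E\zeta(a,b)=\sum_h(\Pi a)(h)\,b(h)\,z_h,$$
the kernel contains the $k$-dimensional space
$$\mathcal N=\{Q:Q(z_i,z_j)=0\text{ for all }i\ne j\}.$$
Conversely, evaluating $\mathcal L(Q)$ at the four functions of Lemma 6(b) gives exactly $Q(z_i,z_j)$. Thus $\operatorname{dist}(Q,\mathcal N)\le\Lambda\|\mathcal L(Q)\|$. It follows that $\ker\mathcal L=\mathcal N$, and that all nonzero singular values of $\mathcal L$ are at least $1/\Lambda$. Since $\widehat{\mathcal L}\approx\mathcal L$, fact (P1) shows that Step 4 computes the projector onto $\mathcal N$ within $\Lambda\epsilon$.

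Write the exact projections of the two Gaussian matrices as
$$Q=M^{-\top}\operatorname{diag}(d)M^{-1},\qquad Q'=M^{-\top}\operatorname{diag}(d')M^{-1}.$$
The vectors $d,d'$ are independent centered Gaussians, with covariance between $I/\Lambda$ and $\Lambda I$. Gaussian tail and density bounds show that, with probability at least $0.9$, both Gaussian matrices have norm at most $\Lambda$ and
$$1/\Lambda\le|d_h|\le\Lambda,\qquad|d_i'/d_i-d_j'/d_j|\ge1/\Lambda\quad(i\ne j).$$
For the last inequality, condition on $d$ and take a union bound over pairs. On this event,
$$\widehat Q^{-1}\widehat Q'\approx M\operatorname{diag}(d_h'/d_h)M^{-1}.$$
By (P2) and $E^\top E\Gamma\approx\Gamma$, after relabeling we have $\hat v_h\approx v_h:=x_h/c_h$. Here $c_h=\pm\|z_h\|/\pi_h$, so $1/\Lambda\le|c_h|\le\Lambda$.

Finally, the map $D\mapsto(v_j^\top Dv_j)_j$ sends $ab^\top$ to $(a(j)b(j)/c_j^2)_j$. By Lemma 6(b), it has a right inverse of norm at most $\Lambda$. So $\|D_h\|\le\Lambda$, and (P1) gives $\widehat D_h\approx D_h$. The denominators in (5) equal $\pi_hc_h^2$ and $c_h^2$, and both are at least $1/\Lambda$. The empirical version of (5) is therefore within $\Lambda\epsilon$ of the truth. The success probability is at least $0.98\cdot0.9>0.8$. ∎

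### A.6 Analysis of the Refinement

**Lemma 9 (Local conditioning).** *Suppose that $3r\ge2k+2$ and $\sigma_{[r]}\ge1/\kappa$. Let $\mathcal E=\mathcal D(p,\nu)$, where $\langle f_0,\nu_h\rangle=0$ for every $h$. Then*
$$\|\nu_h\|\le5\kappa^{3/2}\|\mathcal E\|,\qquad|p_h|\le16\,\pi_h^{3/2}\kappa^2\|\mathcal E\|.$$

*Proof.* Put $s=k-r$. Fix $h$ and a set $R\ni h$ of size $2s+2\le r$. Let $(\varphi_j)_{j\in R}$ be the dual basis of $(\sqrt{\pi_j}\mu_j)_{j\in R}$ in their span. By (1), $\sum_j\varphi_j\otimes\varphi_j\preceq\kappa I$.

Given $j\in R\setminus\{h\}$, split $R\setminus\{h,j\}$ into sets $S_1,S_2$ of size $s$. For $i=1,2$, the complement of $S_i$ has $r$ points. So (1) provides $f_i$ with
$$\langle f_i,\mu_l\rangle=\delta_{hl}\quad(l\notin S_i),\qquad\|f_i\|^2\le\pi_h\kappa.$$
Let $f_3$ be orthogonal to $\mu_l$ for all $l\in S_1\cup S_2$. Every $\mu_l$ with $l\ne h$ is then orthogonal to at least two of $f_1,f_2,f_3$. Hence
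$$\mathcal E(f_1,f_2,f_3)=\pi_h\langle\nu_h,f_3\rangle+\langle\mu_h,f_3\rangle\big(p_h+\pi_h\langle\nu_h,f_1+f_2\rangle\big).\tag{13}$$
If also $f_3\perp\mu_h$, this gives $|\langle\nu_h,f_3\rangle|\le\kappa\|\mathcal E(\cdot,\cdot,f_3)\|$.

Consequently, the component of $\nu_h$ orthogonal to $\operatorname{span}\{\mu_l:l\in R\}$ has norm at most $\kappa\|\mathcal E\|$. Taking $f_3=\varphi_j$ for each $j\ne h$ gives
$$\sum_{j\in R\setminus\{h\}}\langle\nu_h,\varphi_j\rangle^2\le\kappa^2\sum_j\|\mathcal E(\cdot,\cdot,\varphi_j)\|^2\le\kappa^3\|\mathcal E\|^2.$$
Since $\|\sum_j\xi_j\sqrt{\pi_j}\mu_j\|\le\|\xi\|$, we obtain $\nu_h=t\mu_h+\nu'$ with $\|\nu'\|\le2\kappa^{3/2}\|\mathcal E\|$. Pairing with $f_0$ shows that $|t|\le\sqrt2\|\nu'\|$. This proves the first bound.

For the second, take $f_3=\sqrt{\pi_h}\varphi_h$ in (13). Then
$$|p_h|\le(\pi_h\kappa)^{3/2}\|\mathcal E\|+3\pi_h\sqrt{\pi_h\kappa}\,\|\nu_h\|\le16\,\pi_h^{3/2}\kappa^2\|\mathcal E\|.\qquad∎$$

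When $r=k$, the sets $S_i$ are empty and every $f_3\perp\mu_h$ is allowed. We can then take $\|\nu'\|\le\kappa\|\mathcal E\|$, which gives the improvement stated in the remarks.

### A.7 Concentration Bounds

*Proof of Theorem 1.* The tensor $\widehat{\mathcal T}$ is an average of $m$ independent tensors of norm at most one, each with mean $\mathcal T$. Thus $\mathbb E\|\widehat{\mathcal T}-\mathcal T\|\le m^{-1/2}$. By McDiarmid's inequality, with probability at least $1-\delta/2$,
$$\|\widehat{\mathcal T}-\mathcal T\|\le\frac{1+\sqrt{2\log(2/\delta)}}{\sqrt m}\le\epsilon.$$
Condition on such a sample.

Since $\sigma_r(\mathcal C)\ge\sigma_{[r]}$, Proposition 3 applies with $w_0=k-r$ once $C_1$ is large enough. Its $\beta$ is then the one in Theorem 1. By Hoeffding's inequality, more than half of the runs succeed, except with probability at most $\delta/2$. In that case some output is the center of a ball of radius $2\Lambda\epsilon$ containing a majority. The selected ball is no larger and contains a successful output. Hence $(\tilde\pi,\tilde\mu)$ is within $3\Lambda\epsilon$ of the truth. Relabel it accordingly.

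The increment $(\pi-\tilde\pi,\mu-\tilde\mu)$ is feasible in Step 6. By Taylor expansion, its residual is at most $\epsilon+\Lambda\epsilon^2\le2\epsilon$. The final error $d=(\hat\pi-\pi,\hat\mu-\mu)$ therefore satisfies $\|\widetilde{\mathcal D}d\|\le4\epsilon$.

The embedding components of $d$ are orthogonal to $f_0$, so Lemma 9 gives $\|d\|\le\Lambda\|\mathcal Dd\|$. As $\widetilde{\mathcal D}\approx\mathcal D$,
$$\|\mathcal Dd\|\le4\epsilon+\Lambda\epsilon\|\mathcal Dd\|,$$
and hence $\|\mathcal Dd\|\le8\epsilon$. A second application of Lemma 9 yields
$$\|\hat\mu_h-\mu_h\|\le40\kappa^{3/2}\epsilon,\qquad|\hat\pi_h-\pi_h|\le128\,\pi_h^{3/2}\kappa^2\epsilon.$$
Undoing the normalization completes the proof. ∎

## B Proof of Theorem 2

Constants in this section may depend on $k$. Let $\omega_1,\dots,\omega_{r-1}$ be an orthonormal basis of the sum-zero vectors in $\mathbb R^r$. For $|\xi|\le1$ and $0<b\le1$, define
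$$\mu(\xi)=\frac1r(1,\dots,1)+\frac1{2r^2}\Big(\xi\omega_1+b\sum_{j=2}^{r-1}\xi^j\omega_j\Big).$$
This is a probability vector with entries at least $1/(2r)$.

Start with uniform weights on $k$ fixed distinct nodes in $(-1,1)$. The Jacobian of the map
$$(\pi,\xi)\mapsto\Big(\sum_h\pi_h\xi_h^j\Big)_{0\le j\le2k-1}$$
is a column-scaled confluent Vandermonde matrix, so it is invertible. The inverse function theorem gives a smooth curve $(\pi(t),\xi(t))$, for $0\le t\le t_0$. Along it, the moments of orders $0,\dots,2k-2$ are constant, and the moment of order $2k-1$ increases by $t$.

Some node has nonzero derivative at $t=0$. Otherwise the first $k$ moment equations would force the weight derivatives to vanish too, contradicting the last equation. Shrink $t_0$ so that the nodes stay in $(-1,1)$ and remain separated, and the weights stay bounded below. Because $\langle\mu(\xi),\omega_1\rangle=\xi/(2r^2)$, we can also ensure that the embeddings at times $0$ and $t$ have matching distance at least $c_1t$.

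Any $r$ of the embeddings form a matrix that factors into an orthogonal matrix, a diagonal matrix with entries at least $b/(2r^2)$, and a Vandermonde matrix. Hence $\sigma_{[r]}\ge c_2b^2$ along the curve. For $\sigma\le c_2$, choose $b=\sqrt{\sigma/c_2}$.

The law of one triple is $\sum_h\pi_h(t)\,\mu(\xi_h(t))^{\otimes3}$. In the expansion of $\mu(\xi)^{\otimes3}$, a term with at most two factors of $b$ has degree at most $2(r-1)+1\le2k-2$. Its contribution does not depend on $t$. The laws at times $0$ and $t$ therefore differ entrywise by $O(b^3t)$, and their $\chi^2$ divergence is $O(b^6t^2)$.

Take $t=c_3\min\{1,b^{-3}m^{-1/2}\}$ with $c_3$ small. The laws of the two samples are then within total variation distance $1/2$. By Le Cam's two-point argument, any estimator has error at least $c_1t/2$ with probability at least $1/4$ under one of the two models. This proves the first claim.

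If $3r\le2k+1$, every term of $\mu(\xi)^{\otimes3}$ has degree at most $3(r-1)\le2k-2$. The law of the data is then constant along the curve, and we may take $t=t_0$. ∎
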